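# Rotations, translations and the convergence of iterates of 2-generalized hybrid mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a 2-generalized hybrid self-mapping of a closed convex subset of a real Hilbert space, and suppose that $T$ has a fixed point. We determine, for all values of the four coefficients, whether the iterates of $T$ have to be averaged in order to converge. They converge weakly for every such $T$ if and only if no nontrivial plane rotation satisfies the defining inequality. If no nontrivial translation satisfies it, then the Cesàro means converge in norm, and this condition is also necessary outside a set of coefficients of codimension two. If neither motion satisfies it, as happens off three hyperplanes, then fixed points exist and the iterates converge geometrically in every complete metric space. The corresponding criteria are proved for hybrid inequalities of any order. As an application, we decide when the Cesàro means can be replaced by powers in a general iterative method for hierarchical variational inequalities with two maximal monotone operators.

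**Keywords:** 2-generalized hybrid mapping; Picard iteration; nonlinear ergodic theorem; asymptotic regularity; hierarchical variational inequality

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $H$. For $T:C\to C$ we write $F(T)$ for the set of fixed points and
$$S_nx=\frac1n\sum_{k=0}^{n-1}T^kx$$
for the Cesàro means. Baillon [1] proved that $\{S_nx\}$ converges weakly to a fixed point if $T$ is nonexpansive and $F(T)\ne\emptyset$.

This theorem has been carried over to several classes of possibly discontinuous mappings. These include the nonspreading mappings of Kohsaka and Takahashi [2] and the generalized hybrid mappings of Kocourek *et al.* [3]. Maruyama *et al.* [4] introduced a class containing both. They call $T$ *2-generalized hybrid* if, for some real $\alpha_1,\alpha_2,\beta_1,\beta_2$ and all $x,y\in C$,
$$
\begin{aligned}
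&\alpha_1\|T^2x-Ty\|^2+\alpha_2\|Tx-Ty\|^2+(1-\alpha_1-\alpha_2)\|x-Ty\|^2\\
&\quad\le\beta_1\|T^2x-y\|^2+\beta_2\|Tx-y\|^2+(1-\beta_1-\beta_2)\|x-y\|^2 .
\end{aligned}\tag{1.1}
$$

**Theorem 1.1** [4] *If $T:C\to C$ is 2-generalized hybrid and $F(T)\neq\emptyset$, then $\{S_nx\}$ converges weakly to a fixed point of $T$ for each $x\in C$.*

Kurokawa and Takahashi [5] combined Cesàro means with Halpern's iteration for nonspreading mappings, and Hojo *et al.* [6] did so for the class (1.1). Building on a method of Lin and Takahashi [7], Wangkeeree and Boonkong [8] proposed the scheme
$$
\begin{cases}
z_n=J_{\lambda_n}(I-\lambda_nA)J'_{r_n}x_n,\\
y_n=S_nz_n,\\
x_{n+1}=\tau_n\gamma g(x_n)+(I-\tau_nV)y_n
\end{cases}\tag{1.2}
$$
for a variational inequality over $F(T)\cap(A+B)^{-1}0\cap B'^{-1}0$. Here $J_\lambda$ and $J'_r$ are the resolvents of two maximal monotone operators $B$ and $B'$. Other methods use convex combinations of $x$, $Tx$ and $T^2x$; see [4, 9].

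All these results average the iterates, and none distinguishes between different coefficients in (1.1). Less is known about the iterates themselves. Their weak convergence has been obtained under the additional hypothesis of weak asymptotic regularity; see Atsushiba [10]. Suzuki [11] proved asymptotic regularity of bounded orbits for a class containing the nonspreading mappings. In the negative direction, Genel and Lindenstrauss [12] showed that firmly nonexpansive iterates need not converge in norm, and Bauschke and Tung [13] recently showed the same for their Cesàro means.

In this paper we ask for which coefficients averaging is necessary, and for which the convergence in Theorem 1.1 is strong. We treat inequalities of any order $m\geq1$. Fix real polynomials
$$a(z)=\sum_{k=0}^ma_kz^k,\qquad b(z)=\sum_{k=0}^mb_kz^k,\qquad a(1)=b(1)=1,$$
with coefficients of arbitrary signs. A self-mapping $T$ of a metric space $(X,d)$ is called *$(a,b)$-hybrid* if
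$$\sum_{k=0}^ma_k\,d(T^kx,Ty)^2\le\sum_{k=0}^mb_k\,d(T^kx,y)^2\quad\text{for all }x,y\in X.\tag{1.3}$$
For $m=2$ this is (1.1). The answers depend on the polynomial
$$q(z)=a(z)-zb(z),$$
which vanishes at $1$, through two conditions:

- **(NR)** $q(\zeta)\ne0$ whenever $|\zeta|=1$ and $\zeta\ne1$.
- **(NT)** $q'(1)\neq0$ or $q''(1)>0$.

The first says that no nontrivial rotation satisfies (1.3), and the second that no nontrivial translation does. We prove the following.

1. Every $(a,b)$-hybrid mapping of a nonempty complete metric space has a fixed point if and only if (NR) and (NT) both hold. The iterates then converge geometrically (Theorem 3.1).
2. The iterates of every $(a,b)$-hybrid mapping $T:C\to C$ with a fixed point converge weakly if and only if (NR) holds (Theorem 3.3).
3. Under (NT), the Cesàro means of every such mapping converge in norm (Theorem 3.5). If $q'(1)=0$ and $q''(1)<0$, they need not (Theorem 3.6). On the remaining set $q'(1)=q''(1)=0$ both behaviours occur, and we do not classify them.
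4. The mean $S_nz_n$ in (1.2) can always be replaced by $T^{k_n}z_n$, where $k_n\to\infty$, if and only if (NR) holds (Theorem 4.2).

The second result is a nonlinear analogue of the theorem of Katznelson and Tzafriri [14], with the zeros of $q$ in the role of the spectrum. Our proofs work mostly with sequences instead of mappings, a point of view taken by Djafari Rouhani [15] and in [10].

## 2 Preliminaries

The letter $K$ denotes positive constants that depend only on $(a,b)$ and may change from line to line. The imaginary unit is $\mathrm i$. Define a polynomial $s$ and a number $\sigma$ by
$$a-b=(z-1)s,\qquad \sigma=s(1)=1+q'(1).$$
Then $q=(1-z)(b-s)$.

A Laurent series $\phi=\sum\phi_kz^k$ acts on sequences by $\phi[x]_n=\sum_k\phi_kx_{n+k}$. For $0<\eta\le1$, let $\mu$ be the Laurent series with $\mu(1)=1$ whose coefficients are proportional to $e^{-\eta|k|}$. For each fixed Laurent polynomial $\phi$, the coefficients of the product $\phi\mu$ satisfy
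$$(\phi\mu)_k=(\phi(1)+O(\eta))\mu_k\quad\text{uniformly in }k.\tag{2.1}$$

Let $\{x_i\}$ be a sequence in a pseudometric space, indexed by $i\ge0$ or by $\mathbb Z$, and put $D(i,j)=d(x_i,x_j)^2$. We call the sequence *hybrid* if
$$\Phi(i,j):=\sum_kb_kD(i+k,j)-\sum_ka_kD(i+k,j+1)\ge0\quad\text{for all }i,j.$$
Orbits of $(a,b)$-hybrid mappings are hybrid sequences. In a Hilbert space, with $\delta_i=\|x_i\|^2-\|x_{i+1}\|^2$, expanding the squares gives
$$\Phi(i,j)=s[\delta]_i+\delta_j+2\langle a[x]_i,x_{j+1}\rangle-2\langle b[x]_i,x_j\rangle.\tag{2.2}$$
Finally, put $\Delta(x)=\max_{k\le m}d(x,T^kx)$ and, for sequences, $\Delta_i=\max_{k\le m}d(x_i,x_{i+k})$.

**Lemma 2.1** *For $|\zeta|=1$, the rotation $x\mapsto\zeta x$ of $\mathbb C$ is $(a,b)$-hybrid if and only if $q(\zeta)=0$. The translation $x\mapsto x+1$ of $\mathbb R$ is $(a,b)$-hybrid if and only if* (NT) *fails.*

*Proof* The left side of (1.3) minus the right side equals $-2\operatorname{Re}(\bar\zeta q(\zeta)x\bar y)$ for the rotation. For the translation, with $t=x-y-1$, it equals $\sum_kq_k(t+k)^2=(2t+1)q'(1)+q''(1)$. □

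**Lemma 2.2** *Let $T$ be $(a,b)$-hybrid on a metric space $X$.*

(i) *We have $d(x,Ty)\le d(x,y)+K\Delta(x)$. In particular, $d(p,Ty)\le d(p,y)$ for $p\in F(T)$. Likewise, every hybrid sequence satisfies $d(x_i,x_{i+n})\le Kn\Delta_i$ for $n\ge0$.*

(ii) *Suppose that $X$ is complete, that $\Delta(x^{(j+1)})\le\frac12\Delta(x^{(j)})$, and that $d(x^{(j)},x^{(j+1)})\le K\Delta(x^{(j)})$ for all $j\geq0$. Then $x^{(j)}$ converges to a fixed point $p$, and $d(x^{(j)},p)\le 2K\Delta(x^{(j)})$.*

*Proof* (i) Put $t=d(x,y)$, $t'=d(x,Ty)$ and $\Delta=\Delta(x)$. The triangle inequality and (1.3) give $t'^2\le t^2+K\Delta(t+t'+\Delta)$. Completing the squares gives $t'\le t+K\Delta$. The same computation applies to sequences, and induction on $n$ finishes the proof.

(ii) The sequence is Cauchy, and its limit $p$ satisfies the stated bound. By (i), $d(p,Tp)\le2d(x^{(j)},p)+K\Delta(x^{(j)})\to0$. □

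**Lemma 2.3** *Assume* (NR). *Let $f:\mathbb Z\to[0,\infty)$ be even, with $f(0)=0$ and $q[f]\le0$. Suppose either that $f$ is bounded, or that* (NT) *holds and $\sqrt f$ is 1-Lipschitz. Then $f=0$.*

*Proof* Write $q=(1-z)r$. The hypothesis $q[f]\le0$ says that $r[f]$ is nondecreasing.

We first show that $f$ is bounded in the second case as well. For each polynomial $\phi$ we then have
$$\phi[f]_l=\phi(1)f(l)+O\big(1+\sqrt{f(l)}\big).$$
Suppose that $q'(1)\ne0$ and $f(l_n)\to\infty$ with $l_n\to\infty$. Then $r[f]_{l_n}$ and $r[f]_{-l_n}$ have the same infinite limit, which contradicts monotonicity. If instead $q'(1)=0<q''(1)$, write $q=(1-z)^2\phi$ with $\phi(1)>0$. Then $\phi[f]$ is concave on $\mathbb Z$ and bounded below, hence constant. So $f$ is bounded.

Since $f$ is even and bounded, the sums $\sum_{l=1}^N(r[f]_l-r[f]_{-l})$ are bounded. Thus $r[f]$ has equal limits at $\pm\infty$ and is constant, that is, $q[f]=0$. A bounded solution of this recurrence on $\mathbb Z$ is a combination of the sequences $\zeta^l$ with $|\zeta|=1$ and $q(\zeta)=0$. By (NR), $f$ is constant, so $f=0$. □

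The next lemma follows the usual proof of Theorem 1.1. We include it because we need every order $m$ and a quantitative bound.

**Lemma 2.4** *Let $T:C\to C$ be $(a,b)$-hybrid.*

(i) *If $z_n\rightharpoonup w$ and $\Delta(z_n)\to0$, then $w\in F(T)$.*

(ii) *We have $\Delta(S_nx)\le K\varrho/\sqrt n$, where $\varrho=\operatorname{diam}\{T^kx:0\le k\le n+m\}$.*

(iii) *If $F(T)\ne\emptyset$, then $\{S_nx\}$ converges weakly to a fixed point.*

*Proof* (i) By (1.3), $\|z_n-Tw\|^2\le\|z_n-w\|^2+o(1)$. Expanding the left side gives $\|w-Tw\|^2\le0$.

(ii) Put $x_i=T^ix$ and $y=S_nx$. For $w\in H$ and $k\le m$, the mean $\frac1n\sum_{i<n}\|x_{i+k}-w\|^2$ differs by at most $K\varrho(\varrho+\|w-y\|)/n$ from
$$\frac1n\sum_{i<n}\|x_i-w\|^2=\frac1n\sum_{i<n}\|x_i-y\|^2+\|w-y\|^2.$$
Let $v\in C$, $t=\|v-y\|$ and $t'=\|Tv-y\|$. Averaging (1.3) over the pairs $(x_i,v)$ gives $t'^2\le t^2+K\varrho(\varrho+t+t')/n$. Hence $t'\le t+K\varrho/\sqrt n$. Apply this to $v=y,Ty,\dots,T^{m-1}y$.

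(iii) By (i) and (ii), all weak cluster points of $\{S_nx\}$ are fixed points. If $p,p'$ are two of them, then $\|x_n-p\|$ and $\|x_n-p'\|$ converge. So $\langle x_n,p-p'\rangle$ converges, which forces $p=p'$. □

We shall also use the following example.

**Lemma 2.5** [13, Theorem 7.1 and Example 7.4] *There are a firmly nonexpansive mapping $W:\ell^2\to\ell^2$ with $F(W)=\{0\}$ and an orbit $w_n=W^nw_0$ such that $w_n\rightharpoonup0$ and $\inf_{n\geq1}\|\frac1n\sum_{k<n}w_k\|>0$.*

## 3 Main results

We begin with the coefficients that admit neither rotations nor translations. No convexity, boundedness or continuity is needed in this case.

**Theorem 3.1** *The following are equivalent.*

(i) *Both* (NR) *and* (NT) *hold.*

(ii) *Every $(a,b)$-hybrid self-mapping of a nonempty complete metric space has a fixed point.*

(iii) *There are $K>0$ and $\theta\in(0,1)$, depending only on $(a,b)$, such that for every such mapping $T$ and every $x$ there is $p\in F(T)$ with*
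$$d(T^nx,p)\le K\theta^n\Delta(x)\quad\text{for all }n\ge0 .$$

*Proof* Clearly (iii) implies (ii). Lemma 2.1, applied on the unit circle and on the line, shows that (ii) implies (i). Assume (i).

(a) *Every hybrid sequence satisfies $\sum_{j\ge0}D(j+1,j)<\infty$.* Suppose not, and for $0<\rho<1$ put
$$f_\rho(l)=\sum_{j\ge0}\rho^jD(j+|l|,j).$$
These sums are finite by Lemma 2.2(i), and $f_\rho(1)\to\infty$ as $\rho\uparrow1$. Minkowski's inequality gives
$$\big|\sqrt{f_\rho(l+1)}-\sqrt{f_\rho(l)}\big|\le\rho^{-l/2}\sqrt{f_\rho(1)}\qquad(l\ge0).$$
Hence, along some sequence $\rho\uparrow1$, the quotients $f_\rho/f_\rho(1)$ converge pointwise to an even function $f$. It satisfies $f(0)=0$ and $f(1)=1$, and $\sqrt f$ is 1-Lipschitz.

For fixed $i,j\ge0$ we have $\sum_{n\ge0}\rho^nD(i+n,j+n)=\rho^{-\min(i,j)}f_\rho(i-j)+O(1)$. Therefore
$$0\le\lim\frac1{f_\rho(1)}\sum_{n\ge0}\rho^n\Phi(i+n,j+n)=-q[f]_{i-j-1}.$$
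This contradicts Lemma 2.3.

(b) *There is $N\geq1$, depending only on $(a,b)$, such that every hybrid sequence has $\Delta_n\le\Delta_0/2$ for some $0\le n\le N$.* Otherwise, for each $N$ there is a rescaled hybrid sequence with $\Delta_0=1$ and $\Delta_n>1/2$ for $n\le N$. These sequences satisfy $d(x_i,x_j)\le K(i+j)$. A diagonal limit of their distances is a pseudometric in which $0,1,2,\dots$ is a hybrid sequence with $\Delta_n\ge1/2$ for all $n$. This contradicts (a).

(c) Repeated use of (b) gives indices $n_0=0$ and $n_j\le n_{j+1}\le n_j+N$ with $\Delta_{n_{j+1}}\le\Delta_{n_j}/2$. For an orbit of $T$, Lemma 2.2 gives a fixed point $p$ with $d(T^{n_j}x,p)\le K2^{-j}\Delta(x)$. Since $d(T^nx,p)$ is nonincreasing, (iii) follows with $\theta=2^{-1/N}$. □

For an arbitrary hybrid sequence, we may apply Lemma 2.2(i) at the index $n_j$ with $j=\lfloor n/N\rfloor$. Thus, under (NR) and (NT),
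$$d(x_n,x_{n+1})\le K(n+1)\theta^n\Delta_0.\tag{3.1}$$

When translations are admitted, the following Liouville property takes the place of (3.1).

**Proposition 3.2** *Assume* (NR). *Then every bounded hybrid sequence $\{x_j\}_{j\in\mathbb Z}$ in a Hilbert space is constant.*

*Proof* If (NT) holds, apply (3.1) to the sequence starting at $x_{j-n}$ and let $n\to\infty$. We may therefore assume that $1$ is a zero of $q$ of multiplicity $M\ge2$. Here $M$ is finite by (NR).

(a) *The sequence near $-\infty$.* Every subsequential limit $f(l)=\lim\frac1N\sum_{j=-N}^{-1}D(j+l,j)$ is bounded and even, vanishes at $0$, and satisfies $q[f]\le0$. By Lemma 2.3, $f=0$. Hence
$$\frac1N\sum_{j=-N}^{-1}\Delta_j^2\to0.\tag{3.2}$$
In particular, there are indices $i_n\to-\infty$ and a point $p$ with $\Delta_{i_n}\to0$ and $x_{i_n}\rightharpoonup p$. For any such $p$, (2.2) gives
$$0\le\lim_n\Phi(i_n,j)=\|x_j-p\|^2-\|x_{j+1}-p\|^2 .$$
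If $p'$ is another such limit, it follows that $\langle x_j,p-p'\rangle$ converges as $j\to-\infty$. So $p=p'$.

Move the origin to $p$. By this uniqueness, $x_j\rightharpoonup0$ along every sequence $j\to-\infty$ with $\Delta_j\to0$. Together with (3.2), this gives
$$\frac1N\sum_{j=-N}^{0}|\langle x_j,v\rangle|\to0\quad\text{for every vector }v.\tag{3.3}$$
Moreover $\delta_j\ge0$, and $\|x_j\|$ increases to a limit $R$ as $j\to-\infty$. Put $\varepsilon=\sum_{j<0}\delta_j$. We shall prove that
$$R^2\le K\varepsilon.\tag{3.4}$$
This suffices. Indeed, applying (3.4) to the shifted sequences $\{x_{j-n}\}_j$ and letting $n\to\infty$ gives $R=0$.

(b) *A Fourier identity.* Let $y_j=x_j$ for $j\le0$ and $y_j=0$ for $j>0$. Put
$$\Psi(i,j)=\langle a[y]_i,y_{j+1}\rangle-\langle b[y]_i,y_j\rangle ,$$
which vanishes unless $i,j\le0$. For $h\in\mathbb C$ with $\operatorname{Re}h>0$, define the summable sequences
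$$g_h(l)=\sum_{i-j=l}e^{h(i+j)}\langle y_i,y_j\rangle,\qquad \psi_h(l)=\sum_{i-j=l}e^{h(i+j)}\Psi(i,j).$$
Write $\hat g(t)=\sum_lg(l)e^{-\mathrm ilt}$. Shifting the indices gives $\hat\psi_h=Q_h\hat g_h$, where, with $w=e^{\mathrm it-h}$,
$$Q_h(t)=e^{-2h}w^{-1}a(w)-b(w)=e^{-2h}w^{-1}q(w)-(1-e^{-2h})b(w).\tag{3.5}$$
Put $c=q^{(M)}(1)/M!$. Since $M\ge2$, we have for $|t|\le\pi$ and small $h$
$$Q_h(t)=c(\mathrm it)^M-2h+O\big((|t|+|h|)(|t|^M+|h|)\big).\tag{3.6}$$

Let $L$ be large, and put $\omega_l=L/(L^2+l^2)$. We use this identity twice: first with a real value of $h$ to show that $\Psi$ is small, and then with a complex value to recover $R$.

(c) *The value $h=L^{-M}$.* For real $h$ we have $\hat g_h\ge0$, since $\hat g_h(t)$ is the squared norm of $\sum_je^{(h-\mathrm it)j}y_j$ in the complexified space. Fix $\gamma\in(0,1]$ with $|c|\gamma^M\le1$. By (3.6), $\operatorname{Re}Q_h(t)<0$ for $|t|\le\gamma/L$ once $L$ is large.

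The function $\Lambda(t)=(1-L|t|/\gamma)_+^2$ on $[-\pi,\pi]$ has the Fourier coefficients
$$\lambda_l=\frac{2\gamma}{\pi L}\,\frac{u-\sin u}{u^3},\qquad u=\frac{\gamma l}L,$$
where the last quotient is $1/6$ at $u=0$. Thus $K^{-1}\omega_l\le\lambda_l\le K\omega_l$ and $\sum_l\lambda_l=1$. Also
$$\sum_{i,j}\lambda_{i-j}e^{h(i+j)}\Psi(i,j)=\frac1{2\pi}\int_{-\pi}^{\pi}\Lambda\,(\operatorname{Re}Q_h)\,\hat g_h\,dt\le0.\tag{3.7}$$

We next bound the negative terms of this sum. For $i\le-m$ and $j\le-1$, (2.2) gives $2\Psi(i,j)\ge-s[\delta]_i-\delta_j$. So the negative terms in this region have total size at most $K\varepsilon$.

The remaining terms lie in the rows $-m<i\le0$ and the column $j=0$. Their total size is bounded by finitely many sums of the form $K\sum_j\omega_{j-k}|\langle y_j,v\rangle|$, with $k$ and $v$ independent of $L$. Each such sum tends to zero. Indeed, for fixed $A>0$ the indices $|j|\le AL$ contribute $o(1)$ by (3.3), and the others contribute $O(1/A)$.

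By (3.7), the positive terms have total size no larger than the negative terms. Therefore, as $L\to\infty$,
$$\sum_{i,j}\omega_{i-j}\,e^{(i+j)/L^M}|\Psi(i,j)|\le K\varepsilon+o(1).\tag{3.8}$$

(d) *The value $h=(1+\mathrm i)L^{-M}$.* The number $c(\mathrm it)^M$ is real or purely imaginary, so
$$|c(\mathrm it)^M-2h|\ge K^{-1}(|t|^M+L^{-M}).$$
We use (3.6) near $t=0$, and (NR) with (3.5) away from $t=0$. For large $L$ this gives
$$|Q_h(t)|\ge K^{-1}(|t|+1/L)^M\qquad(|t|\le\pi).$$
By (3.5) we also have $|Q_h^{(n)}(t)|\le K(|t|+1/L)^{M-n}$ for $n=1,2$. Hence the smooth periodic function $\chi=h/Q_h$ satisfies
$$|\chi^{(n)}(t)|\le KL^{-M}(|t|+1/L)^{-M-n}\qquad(n=0,2).$$
Since $M\ge2$, it follows that $\int|\chi|\le K/L$ and $\int|\chi''|\le KL$. So the $l$th Fourier coefficient of $\chi$ has modulus at most $K\min(1/L,L/l^2)\le K\omega_l$. From $h\hat g_h=\chi\hat\psi_h$ and (3.8) we get
$$|hg_h(0)|\le K\sum_l\omega_l|\psi_h(l)|\le K\varepsilon+o(1).$$
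Finally, $hg_h(0)=h\sum_{j\le0}e^{2hj}\|x_j\|^2\to R^2/2$ as $L\to\infty$. This proves (3.4). □

**Theorem 3.3** *The following are equivalent. In* (ii) *and* (iii), *$T$ ranges over all $(a,b)$-hybrid self-mappings of closed convex subsets of Hilbert spaces with $F(T)\ne\emptyset$.*

(i) *Condition* (NR) *holds.*

(ii) *There is a sequence $\varepsilon_n\to0$, depending only on $(a,b)$, such that $\|T^{n+1}x-T^nx\|\le\varepsilon_n\|x-p\|$ for all $T$, $x$ and $p\in F(T)$.*

(iii) *For all $T$ and $x$, the sequence $\{T^nx\}$ converges weakly to a fixed point of $T$.*

*Proof* Assume (i) and suppose that (ii) fails. After translating and rescaling, we find $\eta>0$, integers $k_n\to\infty$ and orbits $\{x^{(n)}_j\}_{j\ge-k_n}$ in unit balls with $\|x_1^{(n)}-x_0^{(n)}\|\ge\eta$. Pass to a subsequence along which all the inner products $\langle x_i^{(n)},x_j^{(n)}\rangle$ converge. The limit kernel is positive semidefinite, so it is the Gram matrix of a sequence indexed by $\mathbb Z$ in some Hilbert space. That sequence is bounded, hybrid and nonconstant, contrary to Proposition 3.2.

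If (ii) holds, then $\Delta(T^nx)\to0$. By Lemma 2.4(i), every weak cluster point of the orbit is a fixed point. As in Lemma 2.4(iii), there is only one.

If (NR) fails, Lemma 2.1 provides a rotation that violates (iii). □

We turn to norm convergence of the means. Rotations are now admitted, so the orbits themselves need not converge.

**Proposition 3.4** *Assume* (NT) *and $\sigma\ge0$. Then every $(a,b)$-hybrid mapping $T:C\to C$ has a fixed point, and $\operatorname{dist}(x,F(T))\le K\Delta(x)$ for all $x\in C$.*

*Proof* By Lemma 2.2(ii), it suffices to find, for each $x$, a point $x'\in C$ with $\|x'-x\|\le K\Delta(x)$ and $\Delta(x')\le\Delta(x)/2$. We may assume that $x=0$ and $\Delta(x)=1$. Put $x_j=T^jx$ for $j\ge0$ and $x_j=0$ for $j<0$. Then $\|x_j\|\le K|j|$.

(a) *An energy inequality.* Write $q=c(1-z)^Mr$ with $r(1)=1$. By (NT), either $M=1$ and $c=1-\sigma\ne0$, or $M=2$, $\sigma=1$ and $c>0$. Put $\nu=r\mu$ if $c>0$, and $\nu=z^{-1}r\mu$ if $c<0$. By (2.1), $0\le\nu_k\le2\mu_k$ when $\eta$ is small. Set
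$$u=(r\mu)[x],\qquad e_n=u_{n+1}-u_n,\qquad P_n=\begin{cases}c\|u_n\|^2,&M=1,\\-2c\langle e_n,u_n\rangle,&M=2.\end{cases}$$
Then
$$2\langle(q\mu)[x]_n,\nu[x]_{n+1}\rangle=P_n-P_{n+1}-M|c|\,\|e_n\|^2.$$
To check this, note that for $M=1$ the left side is $-2c\langle e_n,u_{n+1}\rangle$ if $c>0$, and $-2c\langle e_n,u_n\rangle$ if $c<0$. For $M=2$ it is $2c\langle e_{n+1}-e_n,u_{n+1}\rangle$.

Using (2.2) and $a=zb+q$, we obtain
$$\sum_{i,j}\mu_i\nu_j\Phi(n+i,n+j)=E_n-E_{n+1}-M|c|\,\|e_n\|^2,\tag{3.9}$$
where
$$E_n=\sum_k(s\mu+\nu)_k\|x_{n+k}\|^2-2\langle(b\mu)[x]_n,\nu[x]_n\rangle+P_n.$$

The number $E_n$ does not change when one vector is added to all the $x_j$. The terms quadratic in that vector cancel by the relations between $c$ and $\sigma$ above. The linear terms cancel because $b-s=c(1-z)^{M-1}r$.

We may therefore compute $E_n$ with the origin at $u_n$. Put $V_n=\sum_k\mu_k\|x_{n+k}-u_n\|^2$. With this origin, $P_n=0$ and $(r\mu)[x]_n=0$. By (2.1), both $(b\mu)[x]_n$ and $\nu[x]_n$ then have norm $O(\eta)\sqrt{V_n}$. Thus $E_n=(1+\sigma+O(\eta))V_n$. Fix $\eta$, depending only on $(a,b)$, so that $E_n\ge V_n/2$.

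(b) *Consequences.* We have $\Phi(i,j)\ge0$ for $i,j\ge0$, and $|\Phi(i,j)|\le K(1+i^2+j^2)$ for all $i,j$. So for $n\ge0$ the left side of (3.9) is at least $-K(1+n^2)e^{-\eta n}$. Since $E_0\le K$, summation gives
$$\sup_{n\geq0}\|x_n-u_n\|\le K,\qquad\sum_{n\ge0}\|e_n\|^2\le K.$$

Let $N>m$. On one of the $N$ blocks $tN\le n<(t+1)N$, $0\le t<N$, we have $\sum\|e_n\|^2\le K/N$, and hence $\sum\|e_n\|\le K$. For this $t$, the set $\{x_{tN},\dots,x_{tN+N}\}$ has diameter at most $K$, independently of $N$.

Put $x'=S_{N-m}x_{tN}$. Lemma 2.4(ii) gives $\Delta(x')\le K/\sqrt{N-m}$, and clearly $\|x'\|\le KN^2$. It remains to fix a sufficiently large $N$, depending only on $(a,b)$. □

**Theorem 3.5** *Assume* (NT). *Let $T:C\to C$ be $(a,b)$-hybrid with $F(T)\ne\emptyset$. Then $\{S_nx\}$ converges in norm to a fixed point of $T$ for each $x\in C$.*

*Proof* By Lemma 2.4(iii), we may assume that $S_nx\rightharpoonup0\in F(T)$. Put $x_k=T^kx$ and $R=\lim\|x_k\|$.

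(a) *The case $\sigma\ge0$.* Lemma 2.4(ii) and Proposition 3.4 give points $p_n\in F(T)$ with $\|S_nx-p_n\|\to0$. For fixed $n$, the sequence $\|x_k-p_n\|^2$ is nonincreasing in $k$, and its Cesàro limit is $R^2+\|p_n\|^2$. Hence
$$R^2\le\frac1n\sum_{k<n}\|x_k-p_n\|^2=\frac1n\sum_{k<n}\|x_k\|^2-\|S_nx\|^2+\|S_nx-p_n\|^2 .$$
It follows that $\|S_nx\|\to0$.

(b) *The case $\sigma<0$.* We have $\delta_i\ge0$. Put $\varepsilon=\sum_{i\ge0}\delta_i$ and $X_n=\sum_{i<n}x_i$. Note that
$$\sum_{i<n}b[x]_i=X_n+O(1),\qquad\sum_{i<n}(a-b)[x]_i=s[x]_n-s[x]_0 .$$
Sum (2.2) over $0\le i<n$ and $0\le j<n'$. Since $X_n/n\rightharpoonup0$, we get
$$\langle s[x]_n,X_{n'}\rangle+\langle X_n,x_{n'}\rangle\ge-K\varepsilon(n+n')-o(n+n').\tag{3.10}$$

Interpolate $X_n$ linearly, and put $\Gamma_N(u,v)=N^{-2}\langle X_{Nu},X_{Nv}\rangle$ for $u,v\ge0$. These functions vanish on the axes and are uniformly Lipschitz on bounded sets. So a subsequence converges locally uniformly to a function $\Gamma$ with $\Gamma(1,1)=\limsup\|S_Nx\|^2$. By (3.10), almost everywhere on each bounded set,
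$$\sum_ks_k\,\partial_u\Gamma_N(u+k/N,v)+\partial_v\Gamma_N(u,v)\ge-K\varepsilon(u+v)-o(1),$$
with a uniform error term. Therefore $\sigma\partial_u\Gamma+\partial_v\Gamma\ge-K\varepsilon(u+v)$ in the sense of distributions on the open quadrant.

Since $\Gamma$ is continuous, we can integrate this inequality along the segment from $(1,1)$ to $(0,1+1/|\sigma|)$, whose direction is $(\sigma,1)$. As $\Gamma$ vanishes at the endpoint, we find $\limsup\|S_Nx\|^2\le K\varepsilon$. Replacing $x$ by $T^nx$ leaves the left side unchanged and makes $\varepsilon$ arbitrarily small. □

The next theorem shows that (NT) is necessary in Theorem 3.5 unless $q'(1)=q''(1)=0$. The mapping of Lemma 2.5 need not satisfy (1.3), so we average its displacement along the orbits of the mapping being constructed.

**Theorem 3.6** *Suppose that $q'(1)=0$ and $q''(1)<0$. Then there are a Lipschitz $(a,b)$-hybrid mapping $T:\ell^2\to\ell^2$ with $T0=0$ and a point $x$ for which $\{S_nx\}$ does not converge in norm.*

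*Proof* Let $W$ and $\{w_n\}$ be as in Lemma 2.5, and put $G_0=I-W$. Then $G_00=0$, $\sum\|G_0w_n\|^2<\infty$, and
$$\langle x-y,G_0x-G_0y\rangle\ge\|G_0x-G_0y\|^2.\tag{3.11}$$
Since $s(1)=1$, we can fix $\eta$ so that $\nu=s\mu$ satisfies $\mu_k/2\le\nu_k\le2\mu_k$. Let $\epsilon=1/N$, where the integer $N$ is sufficiently large in terms of $(a,b)$. Put $L=(1-2\epsilon)^{-1}$. We require in particular that $L^2\le e^{\eta/2}$. The constants $K$ below are independent of $N$.

(a) *Construction.* The 2-Lipschitz mappings $G:\ell^2\to\ell^2$ with $G0=0$ form a complete metric space under $\|G-G'\|=\sup_{x\neq0}\|Gx-G'x\|/\|x\|$. For such $G$, the mapping $T_G=I-\epsilon G$ is a bijection, and $T_G$ and $T_G^{-1}$ are $L$-Lipschitz. Telescoping gives
$$\|T_G^kx-T_{G'}^kx\|\le\epsilon|k|L^{|k|+1}\|G-G'\|\,\|x\|\qquad(k\in\mathbb Z).$$
So for small $\epsilon$, the assignment $G\mapsto\sum_k\mu_kG_0T_G^k$ is a contraction of this space into itself. Its fixed point gives
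$$T=I-\epsilon G,\qquad G=\sum_{k\in\mathbb Z}\mu_kG_0T^k .$$
We shall use the estimate
$$\|T^kx-x\|\le\epsilon|k|L^{|k|}\|Gx\|\qquad(k\in\mathbb Z).\tag{3.12}$$

(b) *The mapping $T$ is $(a,b)$-hybrid.* Fix $x,y$, and put $g_i=G_0T^ix$, $h_j=G_0T^jy$ and $v=Gy=\sum\mu_jh_j$. Let
$$\Theta^2=\sum_{i,j}\mu_i\mu_j\|g_i-h_j\|^2\ge\sum_i\mu_i\|g_i-v\|^2 .$$
Then $\|GT^kx-v\|\le K\Theta$ for $0\le k<m$. Expanding the squares around $x-y$, we see that the right side of (1.3) minus the left side equals
$$2\epsilon\sum_{i,j}\nu_i\mu_j\langle x-y,g_i-h_j\rangle+\epsilon^2\mathcal Q,\tag{3.13}$$
where
$$\mathcal Q=\sum_kb_k\Big\|\sum_{0\le i<k}GT^ix\Big\|^2-\sum_ka_k\Big\|\sum_{0\le i<k}GT^ix-v\Big\|^2.$$
Put $\kappa=-q''(1)>0$. If every $GT^ix$ is replaced by $v$, then $\mathcal Q$ becomes $\kappa\|v\|^2$. Hence $\mathcal Q\ge\frac\kappa2\|v\|^2-K\Theta^2$. Next, (3.11) gives
$$\langle x-y,g_i-h_j\rangle\ge\tfrac12\|g_i-h_j\|^2-\|T^ix-x\|^2-\|T^jy-y\|^2 .$$
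By (3.12), the double sum in (3.13) is therefore at least $\frac14\Theta^2-K\epsilon^2(\Theta^2+\|v\|^2)$. So (3.13) is at least
$$\big(\tfrac\epsilon2-K\epsilon^2\big)\Theta^2+\big(\tfrac\kappa2\epsilon^2-K\epsilon^3\big)\|v\|^2\ge0 .$$

(c) *An orbit of $T$ follows that of $W$.* Put $\beta^2=\sum_n\|G_0w_n\|^2$. After discarding initial terms of $\{w_n\}$, we may assume that
$$18\beta<\liminf_n\Big\|\frac1n\sum_{k<n}w_k\Big\|.\tag{3.14}$$
Now let $x_j=T^jw_0$ and $g_j=G_0x_j$. By (3.12), $\|g_{j+k}-g_j\|\le\epsilon|k|L^{|k|}\|Gx_j\|$. Hence $\|Gx_j-g_j\|\le K\epsilon\|Gx_j\|$, and so $\|Gx_j\|\le2\|g_j\|$.

Write $\mu-1=(z-1)\phi$, where $|\phi_k|\le K\mu_k$, and put $\tilde x_j=x_j+\epsilon\phi[g]_j$. Then
$$\tilde x_{j+1}=\tilde x_j-\epsilon g_j,\qquad\|\tilde x_j-x_j\|\le K\epsilon\|g_j\|.$$
For $j\ge0$ put $\bar w_j=w_{\lfloor j/N\rfloor}$, $h_j=G_0\bar w_j$ and $\tilde w_j=w_0-\epsilon\sum_{0\le i<j}h_i$. Then $\|\tilde w_j-\bar w_j\|\le\|h_j\|$ and $\epsilon\sum_j\|h_j\|^2=\beta^2$.

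Set $e_j=\tilde x_j-\tilde w_j$ and $t_j=\|g_j-h_j\|$. We have
$$\|e_j-(x_j-\bar w_j)\|\le K\epsilon t_j+2\|h_j\|.\tag{3.15}$$
Since $e_{j+1}=e_j-\epsilon(g_j-h_j)$, (3.11) and (3.15) give
$$\|e_{j+1}\|^2-\|e_j\|^2\le-\epsilon t_j^2+4\epsilon t_j\|h_j\|\le4\epsilon\|h_j\|^2 .$$
As $\|e_0\|\le\beta$, we get $\|e_j\|\le\sqrt5\,\beta$. Using (3.15) and $t_j\le\|x_j-\bar w_j\|$, we conclude that $\|x_j-\bar w_j\|\le9\beta$ for all $j\geq0$.

Thus $S_{nN}w_0$ lies within $9\beta$ of $\frac1n\sum_{k<n}w_k$, which tends weakly to $0$. A norm limit of $\{S_nw_0\}$ would have norm at most $9\beta$, and this would contradict (3.14). □

**Remark 3.7** Both behaviours occur when $q'(1)=q''(1)=0$. The pair $(a,b)=(z,1)$ defines the nonexpansive mappings, for which norm convergence fails by Lemma 2.5.

For $(a,b)=(2z^2-z,\,2z-1)$, put $Z(i,j)=D(i,j)-D(i+1,j+1)$ along an orbit. Then $2Z(i+1,j)\ge Z(i,j)$ and $Z(j,j)=0$. So $Z(i,j)\ge0$ for $i>j$ and $Z(i,j)\le0$ for $i<j$, and symmetry gives $Z=0$. Each bounded orbit is therefore an orbit of an affine isometry, and its means converge in norm by von Neumann's theorem.

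**Remark 3.8** The hypothesis $F(T)\ne\emptyset$ cannot be removed from Theorem 3.5, even for $m=2$. Let $\mathcal I$ be an uncountable set and $C=\{x\in\ell^2(\mathcal I):\|x\|_\infty\le1\}$. For each $x\in C$ choose a standard basis vector $e_x\perp x$, and put $Tx=-x-e_x$. Then $T$ maps $C$ into itself and has no fixed point.

Take $(\alpha_1,\alpha_2,\beta_1,\beta_2)=(-\frac32,\frac12,\frac32,\frac12)$, for which $q'(1)=-7$. The right side of (1.1) minus the left side is
$$5+2\langle e_x,y\rangle+4\langle e_x,e_y\rangle-3\langle e_{Tx},e_y\rangle\ge0 .$$

## 4 Applications

We first express the results in terms of the coefficients of (1.1). Put
$$c_+=1-2\alpha_1-\alpha_2+2\beta_1+\beta_2,\qquad c_-=1-\alpha_2-\beta_2,\qquad c_0=1-\alpha_1-\alpha_2-\beta_1 .$$

**Corollary 4.1** *Fix $\alpha_1,\alpha_2,\beta_1,\beta_2$. Consider all self-mappings of closed convex subsets of Hilbert spaces that satisfy* (1.1) *and have a fixed point.*

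(i) *Some orbit of such a mapping fails to converge weakly if and only if either $c_-=0$, or $c_0=0$ and $c_+c_->0$.*

(ii) *If $c_+\ne0$ or $c_0>0$, then the Cesàro means of every orbit converge in norm. If $c_+=0$ and $c_0<0$, this fails for some orbit.*

(iii) *If $c_+c_-c_0\ne0$, then every orbit converges geometrically in norm. In this case the fixed point need not be assumed, and the domain may be any nonempty complete metric space.*

*Proof* Here $q=(1-z)r$ with
$$r(z)=(1-\alpha_1-\alpha_2)+(\beta_1+\beta_2-\alpha_1)z+\beta_1z^2,$$
and
$$e^{-\mathrm it}r(e^{\mathrm it})=c_+\cos^2(t/2)-c_-\sin^2(t/2)-\mathrm ic_0\sin t .$$
So (NR) fails exactly in the cases listed in (i). Also $q'(1)=-c_+$, and $q''(1)=2c_0$ when $c_+=0$. Apply Theorems 3.1, 3.3, 3.5 and 3.6. □

We now return to the scheme (1.2), with the following data.

- $A:C\to H$ is $\alpha$-inverse-strongly monotone, with $\alpha>0$.
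- $B$ and $B'$ are maximal monotone operators with domains in $C$ and resolvents $J_\lambda$ and $J'_r$.
- $V:H\to H$ is Lipschitz and $\bar\gamma$-strongly monotone, and $g:H\to H$ is $\ell$-Lipschitz. The number $\gamma>0$ satisfies $\gamma\ell<\bar\gamma$.
- $T:C\to C$ is $(a,b)$-hybrid, and $\Omega=F(T)\cap(A+B)^{-1}0\cap B'^{-1}0\ne\emptyset$.
- $\tau_n\in[0,1]$, $\tau_n\to0$, $\sum\tau_n=\infty$, $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$, and $\inf r_n>0$.

We call such data *admissible*. The set $\Omega$ is closed and convex, and $V-\gamma g$ is Lipschitz and strongly monotone. Hence exactly one $p_0\in\Omega$ satisfies
$$\langle(V-\gamma g)p_0,w-p_0\rangle\ge0\quad\text{for all }w\in\Omega.\tag{4.1}$$
For the standard facts on resolvents and averaged mappings used below, see [16].

**Theorem 4.2** *Fix $(a,b)$ and positive integers $k_n\to\infty$. The sequence generated by*
$$
\begin{cases}
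z_n=J_{\lambda_n}(I-\lambda_nA)J'_{r_n}x_n,\\
y_n=T^{k_n}z_n,\\
x_{n+1}=\tau_n\gamma g(x_n)+(I-\tau_nV)y_n
\end{cases}\tag{4.2}
$$
*converges strongly to $p_0$ for all admissible data and all $x_1\in H$ if and only if* (NR) *holds.*

*Proof* Assume (NR). Put $u_n=J'_{r_n}x_n$ and
$$d_n=\|x_n-p_0\|^2,\quad e_n=\|x_n-u_n\|^2+\|u_n-z_n\|^2,\quad\xi_n=2\langle\gamma g(p_0)-Vp_0,x_n-p_0\rangle.$$
The mappings $J'_{r_n}$ and $J_{\lambda_n}(I-\lambda_nA)$ fix $p_0$ and are averaged, with constants bounded away from $1$. So there is $c>0$ with
$$\|y_n-p_0\|^2\le\|z_n-p_0\|^2\le d_n-ce_n .$$

Fix $\kappa\in(\gamma\ell,\bar\gamma)$ and put $\vartheta=\kappa-\gamma\ell$. For large $n$, the mapping $I-\tau_nV$ is $(1-\kappa\tau_n)$-Lipschitz. Hence
$$\sqrt{d_{n+1}}\le(1-\vartheta\tau_n)\sqrt{d_n}+\tau_n\|\gamma g(p_0)-Vp_0\|,$$
and all the sequences are bounded. The inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ and convexity of the square give, for large $n$,
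$$
\begin{aligned}
d_{n+1}&\le(1-\kappa\tau_n)\|y_n-p_0\|^2+\gamma\ell\tau_nd_n+\tau_n\xi_{n+1}\\
&\le(1-\vartheta\tau_n)d_n-\tfrac c2e_n+\tau_n\xi_{n+1}.
\end{aligned}\tag{4.3}
$$

(a) Suppose that $e_n\to0$ and $x_n\rightharpoonup w$ along a subsequence. We show that $w\in\Omega$. Since $(x_n-u_n)/r_n\in B'u_n$, we have $0\in B'w$. Next,
$$\lambda_n^{-1}(u_n-z_n)+Az_n-Au_n\in(A+B)z_n,$$
and these vectors tend to zero. Thus $z_n-J_\alpha(I-\alpha A)z_n\to0$ along the subsequence, and the demiclosedness principle for nonexpansive mappings gives $0\in(A+B)w$. Finally, $x_n-y_{n-1}\to0$, and $\Delta(y_{n-1})\to0$ by Theorem 3.3(ii). Lemma 2.4(i) gives $w\in F(T)$.

(b) Let $\eta>0$. By (a) and (4.1), there is $\eta'>0$ such that, for large $n$, $e_n\le\eta'$ implies $\xi_n\le\eta$. Since $\{\xi_n\}$ is bounded and $\tau_n\to0$, it follows that
$$\tau_n\xi_{n+1}\le\eta\tau_n+\tfrac c4e_{n+1}\quad\text{for large }n.$$
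Put $d_n'=d_n-\frac c4e_n\ge\frac34d_n$. Then (4.3) gives $d'_{n+1}\le(1-\vartheta\tau_n)d'_n+\eta\tau_n$. As $\sum\tau_n=\infty$, we obtain $\limsup d'_n\le\eta/\vartheta$. Since $\eta$ is arbitrary, $x_n\to p_0$.

Conversely, suppose that $q(\zeta)=0$ with $|\zeta|=1$ and $\zeta\ne1$. Take $H=C=\mathbb C$, $Tx=\zeta x$, $A=B=B'=0$, $V=I$, $g\equiv1$ and $\gamma=1$. Then $\Omega=\{0\}$. With $\omega_n=\zeta^{-(k_1+\dots+k_{n-1})}$, the scheme reads
$$\omega_{n+1}x_{n+1}=\tau_n\omega_{n+1}+(1-\tau_n)\omega_nx_n .$$
Choose $n_1<n_2<\cdots$ such that $\omega_{n_j+1}$ converges to some $\omega$. Put $\tau_{n_j}=1/(j+1)$, and $\tau_n=2^{-n}$ for all other $n$. These data are admissible, and $\omega_nx_n\to\omega$. Hence $|x_n|\to1$, so $\{x_n\}$ does not converge to $p_0=0$. □
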